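# Oracle Normality in Feature Grouping without Exact Group Recovery

Claude

*Autonomous unpublished manuscript*

## Abstract

The oracle property of a feature grouping method has two parts: the groups are recovered exactly, and their coefficients have the same normal limit as least squares on the true groups. Han and Zhang (2015) obtained both for a fixed number $d$ of features and fixed coefficients. When $d$ grows, exact recovery from $n$ samples needs gaps between group coefficients of order $\sqrt{\log d/n}$. We show that the normal limit can be obtained well below this barrier.

Consider a fixed design with $d\le n$ whose normalized Gram matrix has eigenvalues bounded above and below. Suppose that all groups have size at least $m\le d/3$ and that their coefficients are separated, from each other and from zero, by $\Delta$, where $m$ and $\Delta$ are known. For standard Gaussian noise, the oracle normal limit is attainable if $n\Delta^2\to\infty$ and $n\Delta^2\ge C\log(d/m)$. Both conditions are necessary on every such design, up to the value of $C$. For bounded $d/m$, the exact condition is therefore $n\Delta^2\to\infty$, whatever the dimension. This condition remains sufficient for unknown noise with a finite fourth moment, provided the design is delocalized and the variance is estimated at rate $d^{-1/2}$. The estimator solves one linear system and one scalar equation per group.

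## Introduction

Feature grouping looks for sets of features that share a regression coefficient. Its statistical benefit is that a coefficient shared by $m$ features can be estimated with error $(nm)^{-1/2}$ instead of $n^{-1/2}$. The difficult case is that of groups whose coefficients are close. Han and Zhang (2015) designed their adaptive discriminative feature grouping (ADFG) method for this case. Their main result, Theorem 3 of that paper, gives exact recovery and oracle asymptotic normality. It keeps the dimension and the coefficients fixed, so it does not say how close two groups may be.

Other work allows the dimension to grow. Shen and Huang (2010) and Zhu, Shen, and Pan (2013) reconstruct the oracle estimator with nonconvex penalties. Ke, Fan, and Wu (2015) fuse coefficients along a preliminary ordering, and their basic method requires gaps of order $\sqrt{m_{\max}\log d/n}$, where $m_{\max}$ is the largest group size. Wang et al. (2024) attain the optimal order of separation for exact recovery by mixed integer optimization. Behdin et al. (2026) prove related results for categorical features. These guarantees pass through exact recovery, which is impossible unless $n\Delta^2\gtrsim\log d$.

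Less is known below that barrier. In a panel model, Dzemski and Okui (2020) show that $k$-means keeps its normal limit when a rapidly vanishing fraction of the units cannot be classified. The other units still need logarithmic separation. For an orthogonal design with Gaussian noise, the problem resembles a classical normal mixture, whose parameters can be estimated without classifying. For other designs, empirical Bayes methods estimate the distribution of i.i.d. random coefficients (Lee and Deb 2026; Fan et al. 2026). Our aim is different: we want to reproduce the known-groups estimator for every deterministic assignment of correlated features to groups.

In this paper we propose a Corrected Feature Grouping (CFG) method. It tolerates misassigned features and cancels the bias that they cause. For well-conditioned designs with $d\le n$, and with known lower bounds $m$ and $\Delta$, we prove the following.

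- **Gaussian noise.** CFG is asymptotically equivalent to the oracle when $n\Delta^2\to\infty$ and $n\Delta^2\ge C\log(d/m)$. The number of groups is unknown and may grow. For $m\le d/3$, a lower bound of the same order holds for each design.
- **Finite fourth moment.** For bounded $d/m$, the condition $n\Delta^2\to\infty$ suffices without knowledge of the noise law. This needs a delocalized design and a variance estimate with error $O_P(d^{-1/2})$.
- **Finite variance only.** For bounded $d/m$, the condition $n\Delta^2/d\to\infty$ suffices, and the order $d$ cannot be lowered uniformly over designs and noise laws. For fixed $d$, this gives CFG both conclusions of Han and Zhang's theorem.

These results concern a new estimator. We do not claim them for the ADFG minimizer.

**Notations:** The model is $y=X\beta^*+\epsilon$ with deterministic $X\in\mathbb R^{n\times d}$. We write $\|\cdot\|$ for the Euclidean or operator norm and $\circ$ for the entrywise product. Scalar functions and powers act on vectors entrywise. $Z$ is a standard normal variable and $\Phi$ is its distribution function. All quantities may depend on $n$, and limits are taken as $n\to\infty$.

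## Background

Given a pilot estimate $\tilde\beta$, put $w_i=|\tilde\beta_i|^{-\gamma}$ and $w_{ij}=|\tilde\beta_i-\tilde\beta_j|^{-\gamma}$. ADFG minimizes the square loss plus
$$\lambda_1\sum_iw_i|\beta_i|+\lambda_2\sum_{j<k}w_{jk}|\beta_j-\beta_k|+\lambda_3\sum_i\sum_{\substack{j<k\\ j,k\ne i}}|w_{ij}(\beta_i-\beta_j)+w_{ik}(\beta_i-\beta_k)|.$$

We keep the notation of Han and Zhang. The set $\mathcal A$ is the support of $\beta^*$, $\mathcal B$ contains the pairs with equal nonzero coefficients, and $\mathcal D$ contains the triples with distinct nonzero coefficients. The vector $\beta^*_{\mathcal{BD}}$ lists the $s_0$ distinct nonzero values in increasing order. Each column of $X_{\mathcal{BD}}$ is the sum of the columns of $X$ in one nonzero group, and $C_{\mathcal{BD}}=X_{\mathcal{BD}}^TX_{\mathcal{BD}}/n$. The oracle estimator $\hat\beta^{or}$ is the least squares fit of $y$ on $X_{\mathcal{BD}}$.

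Their theorem assumes fixed $d$ and $\beta^*$, i.i.d. centered noise of variance $\sigma^2$, and a positive definite limit of $X^TX/n$. It states that suitably tuned ADFG recovers $\mathcal A,\mathcal B,\mathcal D$ with probability tending to one and has the normal limit of $\hat\beta^{or}$. In a form that allows growing dimension, the second property is
$$\sqrt n\,\alpha^TC_{\mathcal{BD}}^{1/2}(\hat\beta_{\mathcal{BD}}-\beta^*_{\mathcal{BD}})/\sigma\to_d\mathcal N(0,1)\quad\text{for all sequences of unit vectors }\alpha.\tag{1}$$

Let $\Theta(m,\Delta)$ be the set of $\beta\in\mathbb R^d$ such that

- every value that occurs, including zero, occurs at least $m$ times, and
- distinct elements of $\{0,\beta_1,\dots,\beta_d\}$ differ by at least $\Delta$.

We call a procedure *oracle-normal* on $\Theta(m,\Delta)$ if, along every sequence $\beta^*$ in this class, it returns $s_0$ nonzero values with probability tending to one and satisfies (1). Throughout,
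$$D=\sqrt n\,\Delta,\qquad L=d/m.$$

## Corrected Feature Grouping

Let $G=X^TX/n$, $\Sigma=G^{-1}$ and $B=\Sigma X^T/\sqrt n$, so that $BB^T=\Sigma$. The rescaled least squares estimator is
$$z=By=\theta+\xi,\qquad\theta=\sqrt n\,\beta^*,\qquad\xi=B\epsilon.$$
We choose units in which $\sigma\le1$. The inputs of the method are $m$, a resolution $r\ge1$, and an estimate $\hat v\in[0,1]$ of $\sigma^2$.

### Locating the Groups

Call a grid point $x\in r\mathbb Z$ *dense* if more than $m/2$ coordinates of $z$ lie within $2r$ of it. Keep each dense $x$ for which $[x-6r,x)$ contains no dense point. Denote the retained points by $c_1<c_2<\cdots$, and assign feature $j$ to the one nearest to $z_j$.

### Correcting the Coefficients

Fix a $C^3$ function $\phi:\mathbb R\to[0,1]$ that equals one on $[-5,5]$ and vanishes outside $[-6,6]$. Define
$$p_c(x)=\phi\Big(\frac{x-c}{r}\Big),\qquad q_c(x)=(x-c)p_c(x),\qquad\rho_t=\sum_b(q_{c_b}-t_bp_{c_b}).$$
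Thus $p_c$ is a soft group indicator. Near $c_b$, the function $\rho_t(x)$ is the residual $x-c_b-t_b$.

Put $h^2=3\|\Sigma\|$ and $\bar f(x)=\mathbb Ef(x+hZ)$. For $v\in[0,1]$, let $(\eta,\eta')$ be a centered Gaussian vector, independent of the data, with the positive definite covariance
$$\begin{pmatrix}h^2I-v\Sigma&-v\Sigma\\-v\Sigma&h^2I-v\Sigma\end{pmatrix}.\tag{2}$$
Write $\mathbb E_\eta$ for expectation over this vector, and set
$$\langle g,f\rangle_v=\mathbb E_\eta\big[g(z+\eta)^TGf(z+\eta')\big].$$
CFG solves $\langle p_{c_a},\rho_t\rangle_{\hat v}=0$ for all $a$. This is the linear system
$$M\hat t=N,\qquad M_{ab}=\langle p_{c_a},p_{c_b}\rangle_{\hat v},\qquad N_a=\sum_b\langle p_{c_a},q_{c_b}\rangle_{\hat v}.\tag{3}$$
It then takes $\tilde\mu_a$ to be the unique zero of $\bar\rho_{\hat t}$ in $[c_a-4r,c_a+4r]$.

**Remark 1.** For Gaussian noise and $v=\sigma^2$, the vectors $z+\eta$ and $z+\eta'$ are independent $\mathcal N(\theta,h^2I)$. The first supplies labels and the second supplies residuals, so label errors do not bias the equations. Creating independent copies by adding noise is known as data fission (Rasines and Young 2023; Leiner et al. 2025). Using an instrument for a misclassified regressor is also an established idea (Hu 2008). Here the added noise is integrated out, so it has no first-order cost in variance.

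### Incorporating Sparsity

If no retained point lies in $[-3r,3r]$, put $\hat\mu=\tilde\mu$. Otherwise let $o$ be the index of that point and $I$ the set of remaining indices, and put
$$\hat\mu_o=0,\qquad\hat\mu_I=\tilde\mu_I+M_{II}^{-1}M_{Io}\,\tilde\mu_o.\tag{4}$$
Features assigned to $c_a$ receive the coefficient $\hat\mu_a/\sqrt n$. The nonzero values form $\hat\beta_{\mathcal{BD}}$. If any step is undefined, the method returns zero.

## Computational Procedure

At most $5d$ grid points need to be examined. Each $\langle g,f\rangle_v$ is a sum of $d^2$ bivariate Gaussian integrals. With $K$ groups, CFG therefore needs one least squares fit, $O(K^2d^2)$ such integrals, the $K\times K$ system (3), and $K$ scalar roots. The adjustment (4) uses a submatrix of $M$. With probability tending to one the scalar equations are strictly monotone, so bisection applies. Our analysis treats the integrals and roots as exact.

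## Theoretical Analysis

In this section we determine how small the gap may be. The proofs are in the Appendix. We use the following assumptions, in which $\kappa$ and $\Gamma$ are constants and $B_k$ is the $k$th column of $B$.

- **A.1** The noises are i.i.d. with mean zero and variance $\sigma^2\in(0,1]$.
- **A.2** The eigenvalues of $G$ lie in $[1/\kappa,\kappa]$.
- **A.3** Either the noise is Gaussian or $\sum_{k=1}^n\|B_k\|_6^3\le\Gamma$. In addition, $\hat v-\sigma^2=O_P(d^{-1/2})$.

The delocalization condition in A.3 is compatible with $d\asymp n$. If the sixth powers of the entries of $XG^{-1}$ have average at most $C$, then Cauchy–Schwarz bounds the sum by $\sqrt{Cd/n}$. The condition on $\hat v$ holds if $\sigma$ is known. It also holds for the residual variance, truncated at one, if $n-d\gtrsim d$ and the fourth moment of the noise is bounded.

We first show that a correction is needed. Even on an orthogonal design, cutting the sorted coefficients and refitting fails below the logarithmic scale.

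**Theorem 1.** *Let $G=I$ and let the noise be standard Gaussian. Let $\beta^*$ have two nonzero groups of size $d/2\to\infty$ at distance $\Delta$, with $D^2\le(4-\varepsilon)\log d$ for a fixed $\varepsilon>0$. Cut the sorted coordinates of $z$ into two nonempty sets at any data-dependent point, and refit by least squares. Then $\|X_{\mathcal{BD}}(\hat\beta^{\rm refit}-\beta^*_{\mathcal{BD}})\|\to\infty$ in probability. For the oracle, this quantity is $O_P(1)$.*

Our main result covers three regimes. The constant $c>0$ below depends only on $\phi$ and on the constants in the assumptions.

| Regime | Assumptions | $\delta$ | $\delta_0$ |
|---|---|---|---|
| I | A.1, A.2 | $\sqrt d/r$ | $1/r$ |
| II | A.1–A.3, bounded $\mathbb E\epsilon_1^4$ | $1/r$ | $1/r$ |
| III | A.1–A.3, bounded sub-Gaussian norm | $e^{-cr^2}$ | $e^{-cr^2}$ |

**Theorem 2.** *In any of the three regimes, suppose that $\beta^*\in\Theta(m,\Delta)$, $D\ge20r$ and $L^3\delta\to0$. Then CFG returns $s_0$ nonzero values with probability tending to one, and it has the following properties.*

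- *Oracle equivalence: $\|X_{\mathcal{BD}}(\hat\beta_{\mathcal{BD}}-\hat\beta^{or})\|=O_P(L^3\delta)$.*
- *Asymptotic normality: (1) holds if the noise law is fixed and either it is Gaussian or the maximal leverage of $X_{\mathcal{BD}}$ tends to zero.*
- *Selection and grouping: the number of misassigned features is $O_P(d\delta_0^2)=o_P(m)$. If $d\delta_0^2\to0$, then $\mathcal A,\mathcal B,\mathcal D$ are recovered with probability tending to one.*

The norm in the first statement is not divided by $\sqrt{s_0}$, so the equivalence holds for all standardized contrasts at once. The next theorem gives the corresponding lower bounds.

**Theorem 3.** *In parts (a) and (b), let the noise be standard Gaussian, let $X$ be any design sequence satisfying A.2, and let $1\le m\le d/3$. Put $c_0=1/(32\kappa)$.*

*(a) If some procedure is oracle-normal on $\Theta(m,\Delta)$, then $D\to\infty$ and $D^2\ge c_0\log L$ for all large $n$.*

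*(b) If $d\to\infty$ and some procedure recovers the groups with probability tending to one uniformly on $\Theta(m,\Delta)$, then $D^2\ge c_0\log d$ for all large $n$.*

*(c) Let $X=\sqrt nI_n$, $m\le d/4$ and $1\le D=o(\sqrt d)$. No procedure satisfies $\|X_{\mathcal{BD}}(\hat\beta_{\mathcal{BD}}-\beta^*_{\mathcal{BD}})\|=O_P(1)$ uniformly over $\Theta(m,\Delta)$ and the noise laws in A.1.*

Taking $r=D/20$ in regime III and comparing with part (a) gives the threshold.

**Corollary 1.** *Assume A.2, standard Gaussian noise and $1\le m\le d/3$. There is a constant $C_0=C_0(\kappa)$ such that an oracle-normal procedure on $\Theta(m,\Delta)$ exists if*
$$n\Delta^2\to\infty\quad\text{and}\quad n\Delta^2\ge C_0\log(d/m)\ \text{ for all large }n.$$
*It exists only if the same holds with $c_0$ in place of $C_0$. For bounded $d/m$, it exists if and only if $n\Delta^2\to\infty$.*

For example, take three equal groups and $n\Delta^2=\log\log d$ with $d\to\infty$. No method recovers the groups uniformly over $\Theta(d/3,\Delta)$, yet CFG estimates their coefficients as well as the oracle does.

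**Remark 2.** In the setting of Han and Zhang, take $m=1$ and $r=n^{1/4}$ in regime I. If no bound on $\sigma$ is known, first divide $y$ by $\log n$. Theorem 2 gives exact recovery, and equivalence to the oracle with error $O_P(n^{-1/4}\log n)$ in the original units. When the rows of $X$ come from one fixed sequence, convergence of $X^TX/n$ makes the leverages vanish. Hence CFG satisfies both conclusions of their theorem.

**Remark 3.** If $d>n$, CFG can be run after any selector that finds $\mathcal A$ with probability tending to one. On that event the output equals that of CFG on $X_{\mathcal A}$. Theorem 2 then applies with its assumptions imposed on $X_{\mathcal A}$ and with $d$ replaced by $|\mathcal A|$. The selector needs its own conditions, including separation from zero, but the gaps between nonzero groups need no factor $\log d$.

## Conclusion and Future Work

For well-conditioned designs with Gaussian noise, the two parts of the oracle property have different thresholds. Exact recovery needs $n\Delta^2$ of order $\log d$. The oracle normal limit needs only divergence of $n\Delta^2$ and the order $\log(d/m)$. Open problems include the sharp constant when $d/m\to\infty$, a data-driven choice of $m$ and $r$, and dense coefficients with $d>n$. Our constants are not optimized, and we have not studied finite-sample performance.

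## Appendix: Proofs

Let $\mu_1<\dots<\mu_K$ be the distinct values of $\theta$, including zero if it occurs. Let $A$ be the $d\times K$ membership matrix, so that $\theta=A\mu$, and put $S=A^TGA$. Then
$$K\le L,\qquad\|S\|\le\kappa d,\qquad\|S^{-1}\|\le\kappa L/d.\tag{5}$$
Constants $C$ depend only on $\phi$ and the constants in the assumptions. In regime III, $c$ is chosen small enough for the finitely many tail bounds below.

### Proof of Theorem 1

Translate so that $\theta_j=\pm D/2$. On this scale, the refitted values are the averages of $z$ above and below the cut. Both averages are nondecreasing in the cut.

First cut at zero. By symmetry, $\sum_j(z_j-D/2)\mathbb 1\{z_j>0\}$ has mean $d\,\mathbb E(Z-D/2)_+$. Its variance is at most $d$, because the $j$th term is bounded in absolute value by $|\xi_j|$. The hypothesis gives
$$\sqrt d\;\mathbb E(Z-D/2)_+\ge\sqrt d\,\big(1-\Phi(D/2+1)\big)\to\infty.$$
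So $\sqrt d$ times the excess of the upper average over $D/2$ tends to infinity in probability. The same holds for the deficit of the lower average below $-D/2$. A cut above zero can only increase the first error, and a cut below zero can only increase the second. Since $S=(d/2)I$, the claim follows. ∎

### Preliminaries for Theorem 2

Chebyshev's inequality, or the sub-Gaussian tail bound in regime III, gives
$$\mathbb P(|\ell^T\epsilon|>r/8)\le C\delta_0^2\quad\text{whenever }\|\ell\|^2\le\kappa.\tag{6}$$

Call a grid point *admissible* if it is within $3r$ of some $\mu_a$. Call $(g,f)$ an *admissible pair* if $g=p_c$ and $f\in\{q_{c'},rp_{c'}\}$ for admissible $c,c'$. These pairs are deterministic, and there are at most $98K^2$ of them. This use of a grid is Le Cam's discretization device (van der Vaart 1998). Admissible pairs satisfy
$$|g^{(i)}|\le Cr^{-i},\qquad|f^{(i)}|\le Cr^{1-i}\qquad(0\le i\le3).\tag{7}$$
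Since $D\ge20r$, the function $g$ is constant and $f$ is affine on each interval $[\theta_j-r,\theta_j+r]$.

For $x\in\mathbb R^d$, put $U=x+\eta$, $W=x+\eta'$ and $\chi_j=\mathbb 1\{\max(|U_j|,|W_j|)>r\}$. When $\chi_j=0$, the derivatives $g',g'',g'''$ vanish at $\theta_j+U_j$, and $f'',f'''$ vanish at $\theta_j+W_j$. Define the remainder
$$R_v(x;g,f)=\mathbb E_\eta\Big[g(\theta+U)^TG\big(f(\theta+W)-\bar f(\theta)\big)-g(\theta)^TG\big(f'(\theta)\circ W\big)\Big].\tag{8}$$
It is linear in $f$.

**Lemma 1.** *Every admissible pair satisfies $\mathbb E|R_{\sigma^2}(\xi;g,f)|\le C\sqrt d\,\delta$.*

*Proof.* Write $R(x)=R_{\sigma^2}(x;g,f)$ and $e=f(\theta+W)-\bar f(\theta)-f'(\theta)\circ W$.

**Regime I.** The integrand in (8) equals
$$\big(g(\theta+U)-g(\theta)\big)^TG\big(f(\theta+W)-\bar f(\theta)\big)+g(\theta)^TGe.$$
By (7), the first term is at most $Cr^{-1}\|U\|(\|W\|+\sqrt d)$ in absolute value. Taylor's formula gives $|e_j|\le C(1+W_j^2)/r$, and $\|Gg(\theta)\|_1\le\kappa d$. At $x=\xi$ we have $\mathbb EU_j^2=\mathbb EW_j^2=h^2$. Hence $\mathbb E|R(\xi)|\le Cd/r$.

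**Regimes II and III.** Put $\omega=1$ in regime II and $\omega=e^{-cr^2}$ in regime III. We show that $\mathbb ER(\xi)^2\le Cd\omega^2/r^2$, which suffices.

We may assume $\sum_k\|B_k\|_6^3\le C$. Indeed, for Gaussian noise we can replace $B$ by $J^{-1/2}[B,\dots,B]$ with $J$ blocks. This preserves $BB^T$ and the law of $\xi$, and it divides the sum by $\sqrt J$.

Call $x=\sum_k\tau_k\zeta_kB_k$ a *hybrid* if the $\tau_k\in[0,1]$ are deterministic and the $\zeta_k$ are independent, each distributed as $\epsilon_1$ or as $\sigma Z$. For a hybrid,
$$\mathbb E[(1+Y^4)\chi_j]\le C\omega^2\quad\text{for }Y\in\big\{\zeta_k,\ U_j,\ W_j,\ (G(f'(\theta)\circ W))_j\big\}.\tag{9}$$
To see this, note that each such $Y$ is a linear form in the $\zeta_k$ and in independent standard normals, with coefficient vector of bounded norm. Its fourth moment is therefore bounded, which proves (9) in regime II. In regime III, use Cauchy–Schwarz and the sub-Gaussian tails of $Y$, $U_j$ and $W_j$.

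*Higher derivatives.* Let $\partial_u$ denote differentiation in the direction $u$. Leibniz's rule, (7) and the vanishing of derivatives off $\chi$ give
$$|\partial_u^2R|\le Cr^{-1}\,\mathbb E_\eta\big[\sqrt d\,\|\chi\circ u^2\|+\|\chi\circ u\|\,\|u\|\big],$$
$$|\partial_u^3R|\le Cr^{-2}\,\mathbb E_\eta\big[\sqrt d\,\|\chi\circ u^3\|+\|\chi\circ u^2\|\,\|u\|\big].$$
By Hölder's inequality, $\|u\|^2\le\sqrt d\,\|u^2\|$ and $\|u^2\|\|u\|\le\sqrt d\,\|u^3\|$. With (9), we obtain for every hybrid $x$
$$\mathbb E\big[(1+\zeta_k^4)\,|\partial^i_{B_k}R(x)|^2\big]\le Cd\,\omega^2r^{2-2i}\,\|B_k^i\|^2,\qquad i=2,3.\tag{10}$$

*Mean.* If $x\sim\mathcal N(0,\sigma^2\Sigma)$, then (2) makes $U$ and $W$ independent $\mathcal N(0,h^2I)$ vectors. Hence $\mathbb ER(x)=0$.

Now replace the Gaussian variables by the $\epsilon_k$ one at a time, as in Lindeberg's method (Chatterjee 2006). At step $k$, expand in $\zeta_k$ to second order. These terms have equal expectations under the two laws. The remainder is
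$$\frac{\zeta_k^3}{2}\int_0^1(1-\tau_k)^2\,\partial^3_{B_k}R(x)\,d\tau_k,$$
where $x$ is a hybrid. By Cauchy–Schwarz and (10), its expected absolute value is at most $C\sqrt d\,\omega r^{-2}\|B_k^3\|$. Since $\|B_k^3\|=\|B_k\|_6^3$, summing over $k$ gives
$$|\mathbb ER(\xi)|\le C\sqrt d\,\omega/r^2.$$

*Gradient.* Differentiating (8) gives
$$\begin{aligned}\nabla R=\mathbb E_\eta\big[\,&g'(\theta+U)\circ G(f'(\theta)\circ W+e)\\&+f'(\theta+W)\circ G\big(g(\theta+U)-g(\theta)\big)\\&+\big(f'(\theta+W)-f'(\theta)\big)\circ Gg(\theta)\,\big].\end{aligned}$$
We have the coordinatewise bounds
$$|g'(\theta_j+U_j)|\le C\chi_j/r,\qquad|e_j|\le C|W_j|\chi_j+C\omega,$$
$$|g(\theta_j+U_j)-g(\theta_j)|\le C|U_j|\chi_j/r,\qquad|f'(\theta_j+W_j)-f'(\theta_j)|\le C|W_j|\chi_j/r.$$
The bound on $e_j$ uses $|f(\theta_j)-\bar f(\theta_j)|\le C\,\mathbb E[|hZ|\mathbb 1\{|hZ|>r\}]$. The vector $Gg(\theta)$ is deterministic, with squared norm at most $\kappa^2d$. Thus (9) yields
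$$\mathbb E\|\nabla R(\xi)\|^2\le Cd\omega^2/r^2.$$

*Variance.* Put $\xi^{(k)}=\xi-\epsilon_kB_k$, which does not depend on $\epsilon_k$. The Efron–Stein inequality (Efron and Stein 1981) gives
$$\operatorname{Var}R(\xi)\le\sum_k\mathbb E\big(R(\xi)-R(\xi^{(k)})\big)^2.$$
With $H_k(\tau)=\partial^2_{B_k}R(\xi^{(k)}+\tau\epsilon_kB_k)$, we have
$$R(\xi)-R(\xi^{(k)})=\epsilon_k\,\partial_{B_k}R(\xi^{(k)})+\epsilon_k^2\int_0^1(1-\tau)H_k(\tau)\,d\tau,$$
$$\partial_{B_k}R(\xi^{(k)})=B_k^T\nabla R(\xi)-\epsilon_k\int_0^1H_k(\tau)\,d\tau.$$
Use the independence of $\epsilon_k$ and $\xi^{(k)}$ in the first identity, and then apply the second identity and (10). This gives
$$\operatorname{Var}R(\xi)\le C\,\mathbb E\|B^T\nabla R(\xi)\|^2+Cd\omega^2r^{-2}\sum_k\|B_k^2\|^2.$$
Finally, $\|B\|^2\le\kappa$ and $\|B_k^2\|^2\le\|B_k\|\|B_k^3\|\le\sqrt\kappa\,\|B_k\|_6^3$. So the variance is at most $Cd\omega^2/r^2$. ∎

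The next lemma handles the estimated variance. Let $Q^2=\sup_{v\in[0,1]}\mathbb E_\eta\|\chi\|^2$, evaluated at $x=\xi$.

**Lemma 2.** *We have $Q=O_P(\sqrt d\,\delta_0)$. The sum of $|R_{\hat v}(\xi;g,f)|$ over all admissible pairs is $O_P(L^2\sqrt d\,\delta)$.*

*Proof.* Each coordinate of $(\eta,\eta')$ has variance at most $h^2$. Hence
$$Q^2\le\#\{j:|\xi_j|>r/2\}+2d\,\mathbb P(h|Z|>r/2),$$
and (6) gives the first claim.

By (2) and Gaussian integration by parts, $\partial_vR_v=-\frac12\operatorname{tr}(\Sigma\nabla^2R_v)$. The trace equals
$$\mathbb E_\eta\Big[\sum_j\Sigma_{jj}\,g''_j\,\big(G(f-\bar f(\theta))\big)_j+2g'^T(\Sigma\circ G)f'+\sum_j\Sigma_{jj}\,f''_j\,(Gg)_j\Big].$$
Here $g$ and its derivatives are evaluated at $\theta+U$, and $f$ and its derivatives at $\theta+W$. Since $\|\Sigma\circ G\|\le\|\Sigma\|\|G\|$, each of the three terms is at most $C\sqrt d\,\|\chi\|/r$ in absolute value. Therefore, for all admissible pairs simultaneously,
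$$|R_{\hat v}(\xi)-R_{\sigma^2}(\xi)|\le C|\hat v-\sigma^2|\sqrt d\,Q/r.$$
The right side is $O_P(d/r^2)$ in regime I, and it is $O_P(\sqrt d\,\delta_0)$ under A.3. Both are $O_P(\sqrt d\,\delta)$. Now sum over the pairs and use Lemma 1 and Markov's inequality. ∎

### Proof of Theorem 2

The hypothesis $L^3\delta\to0$ implies $r\to\infty$ and $L^3\delta_0\to0$. We work on events whose probability tends to one.

**Step 1: location.** By (6), the number of $j$ with $|\xi_j|>r$ has mean at most $Cd\delta_0^2=o(m)$. We may assume that it is less than $m/2$.

Then the grid point nearest to each $\mu_a$ is dense, and every dense point is admissible. Dense points near the same $\mu_a$ are at most $6r$ apart. Those near different values are at least $14r$ apart. Hence exactly $K$ points are retained, and $|c_a-\mu_a|\le3r$.

It follows that the $p_{c_a}$ have disjoint supports and that $p_{c_a}(\theta)$ is the $a$th column of $A$. Also, $|c_a|\le3r$ exactly when $\mu_a=0$. Every feature with $|\xi_j|\le r$ is assigned correctly.

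**Step 2: the linear system.** Let $F_{ab}=\bar p_{c_b}(\mu_a)$ and $k_a=\sum_b\bar q_{c_b}(\mu_a)$. Disjointness of the supports gives $|k_a|\le6r$ and
$$\|F-I\|_{\infty\to\infty}\le2\,\mathbb P(h|Z|>r)\le C\delta_0.$$
So $t^*=F^{-1}k$ exists, $\|t^*\|_\infty\le12r$, and $\bar\rho_{t^*}(\theta)=0$. Also $\rho'_{t^*}(\theta)=\mathbf 1$. Substituting $f=\rho_{t^*}$ in (8) gives
$$N-Mt^*=A^TG\xi+\mathcal R,\qquad\mathcal R_a=R_{\hat v}(\xi;p_{c_a},\rho_{t^*}).$$
By linearity in $f$, the bound on $t^*$ and Lemma 2, $\|\mathcal R\|=O_P(L^2\sqrt d\,\delta)$.

Next, $|M_{ab}-S_{ab}|\le2\kappa\sqrt d\,Q$, so
$$\|M-S\|=O_P(Ld\delta_0).\tag{11}$$
By (5), $\|S^{-1}\|\|M-S\|=o_P(1)$. Thus $M$ and its principal submatrices have inverses of norm at most $2\kappa L/d$.

Let $\psi=S^{-1}A^TG\xi$ be the error of least squares on all $K$ true groups. Its covariance is $\sigma^2S^{-1}$, so $\|\psi\|=O_P(L/\sqrt d)$. By (6) and a union bound, we may assume $\|\psi\|_\infty\le r/8$. Then
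$$\|\hat t-t^*-\psi\|=\big\|M^{-1}\big(\mathcal R-(M-S)\psi\big)\big\|=O_P(L^3\delta/\sqrt d).\tag{12}$$
In particular, we may assume $\|\hat t-t^*\|_\infty\le r/4$.

**Step 3: the roots.** Since $\|\hat t\|_\infty\le13r$, we have $|\rho'_{\hat t}|\le C$ everywhere. Moreover, $\rho'_{\hat t}=1$ on $[c_a-5r,c_a+5r]$. Hence $\bar\rho'_{\hat t}=1+O(\delta_0)$ on $[c_a-4r,c_a+4r]$, an interval that contains $[\mu_a-r,\mu_a+r]$. We also have
$$\bar\rho_{\hat t}(\mu_a)=-\big(F(\hat t-t^*)\big)_a.$$
So the root $\tilde\mu_a$ exists and is unique. By the mean value theorem,
$$\|\tilde\mu-\mu-(\hat t-t^*)\|_\infty\le C\delta_0\|\hat t-t^*\|_\infty=O_P(L\delta_0/\sqrt d).$$
Together with (12) and $K\le L$, this gives
$$\|\tilde\mu-\mu-\psi\|=O_P(L^3\delta/\sqrt d).\tag{13}$$
If there is no zero group, then $\sqrt n\,\hat\beta^{or}=\mu+\psi$ and $C_{\mathcal{BD}}=S$. Oracle equivalence follows from (5) and (13).

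**Step 4: the zero group.** Suppose $\mu_o=0$, so that $C_{\mathcal{BD}}=S_{II}$. Put $\nu=S_{II}^{-1}S_{Io}$ and $\hat\nu=M_{II}^{-1}M_{Io}$. The normal equations give $\sqrt n\,\hat\beta^{or}=\mu_I+\psi_I+\nu\psi_o$. By (4),
$$\hat\mu_I-\sqrt n\,\hat\beta^{or}=(\tilde\mu-\mu-\psi)_I+\nu(\tilde\mu_o-\psi_o)+(\hat\nu-\nu)\tilde\mu_o.\tag{14}$$
Since $S$ is positive definite, $\|S_{II}^{1/2}\nu\|^2\le S_{oo}\le\kappa d$. Hence $\|\nu\|\le\kappa\sqrt L$. By (11),
$$\|\hat\nu-\nu\|=\big\|M_{II}^{-1}\big((M-S)_{Io}-(M-S)_{II}\nu\big)\big\|=O_P(L^{5/2}\delta_0).$$
By (5) and (13), $\tilde\mu_o=O_P(\sqrt{L/d})$. After multiplication by $S_{II}^{1/2}$, each term of (14) therefore has norm $O_P(L^3\delta)$. This proves oracle equivalence.

**Step 5: the remaining claims.** For $\hat\beta^{or}$, the statistic in (1) equals $\ell^T\epsilon/\sigma$, where $\ell$ is a unit vector in the column space of $X_{\mathcal{BD}}$. It is exactly normal for Gaussian noise. Otherwise, $\max_k\ell_k^2$ is at most the maximal leverage, and the Lindeberg–Feller theorem applies. Oracle equivalence transfers the limit to CFG.

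Step 1 bounds the number of misassigned features. If $d\delta_0^2\to0$, this number is zero with probability tending to one. Finally, (6) applied to the oracle, together with oracle equivalence, gives $\|\hat\mu-\mu\|_\infty\le r$ with probability tending to one. The fitted values are then distinct and correctly ordered, and only the zero group receives the value zero. Correct assignment therefore recovers $\mathcal A,\mathcal B,\mathcal D$. ∎

### Proof of Theorem 3

We work on the scale $\theta=\sqrt n\beta^*$, and $\hat\mu$ now denotes the rescaled output of an arbitrary procedure. Convergence along every sequence in a class is uniform over that class. It therefore holds under any prior that gives the class probability tending to one.

In parts (a) and (b), write $\xi=\xi'+\xi''$ with independent $\xi'\sim\mathcal N(0,I/\kappa)$ and $\xi''\sim\mathcal N(0,\Sigma-I/\kappa)$. Put $w=\theta+\xi'$. The data $y$ are a function of $w$, $\xi''$ and the least squares residual. The last two are independent of $(\theta,w)$, so revealing $w$ can only help.

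**Part (a): necessity of $D\to\infty$.** Suppose that $D\le D_0$ along a subsequence. If $d$ is bounded along a further subsequence, consider $\theta=0$ and $\theta=D_0\mathbf 1$. Their Kullback–Leibler divergence is bounded and their values of $s_0$ differ, which is a contradiction. So assume $d\to\infty$.

Take any sequence $\theta\in\{2D_0,3D_0\}^d$ in which each value occurs at least $d/3$ times. Put $\ell=G\mathbf 1$ and $\tau^2=\mathbf 1^TG\mathbf 1\asymp d$, and define
$$T_n=\ell^TA(\hat\mu-\mu)/\tau,\qquad Z_n=\ell^T\xi/\tau.$$
We first show that $T_n-Z_n=o_P(1)$, by the argument behind Hájek's (1970) convolution theorem.

For fixed real $t$, the vector $\theta+t\mathbf 1/\tau$ is eventually in the class. Its likelihood ratio to $\theta$ is $e^{tZ_n-t^2/2}$. Under this vector, (1) with $\alpha=S^{1/2}\mathbf 1/\tau$ gives $T_n-t\to_d\mathcal N(0,1)$. The likelihood ratios are uniformly integrable, so every subsequential limit $(T,Z)$ of $(T_n,Z_n)$ under $\theta$ satisfies
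$$\mathbb E\,e^{i\lambda(T-t)+tZ-t^2/2}=e^{-\lambda^2/2}\qquad(\lambda,t\in\mathbb R).$$
The left side is entire in $t$. Setting $t=-i\lambda$ gives $\mathbb Ee^{i\lambda(T-Z)}=1$, so $T=Z$.

Now draw the $\theta_j$ independently and uniformly from $\{2D_0,3D_0\}$. Then $A^T\ell=(\tau^2/2)(1,1)^T+O_P(\sqrt d)$, and (1) gives $\hat\mu-\mu=O_P(d^{-1/2})$. Hence
$$T_n=\tau(\hat\mu_1+\hat\mu_2-5D_0)/2+o_P(1).$$
It follows that $Y=\ell^T\theta/\tau=\ell^Tz/\tau-Z_n$ is within $o_P(1)$ of a function of $y$. The centered fourth moment of $Y$ is bounded, so truncating that function shows $\mathbb E\operatorname{Var}(Y\mid y)\to0$.

However, the $\theta_j$ are independent given $w$. Therefore
$$\mathbb E\operatorname{Var}(Y\mid y)\ge\mathbb E\operatorname{Var}(Y\mid w)=\frac{\|\ell\|^2}{\tau^2}\,\mathbb E\operatorname{Var}(\theta_1\mid w_1)\ge\frac1\kappa\,\mathbb E\operatorname{Var}(\theta_1\mid w_1).$$
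The last quantity is a positive constant, which is a contradiction.

**Part (a): necessity of the logarithm.** Suppose that $D^2<c_0\log L$ along a subsequence. Since $D\to\infty$, also $L\to\infty$. Put $\pi=L^{-1/2}$ and $u=(d\pi)^{-1/2}$. Consider two product priors under which $\theta_j$ is nonzero with probability $\pi$. The nonzero value is $D$ under the first prior and $D+u$ under the second.

We have $d\pi=m\sqrt L\to\infty$. So, with probability tending to one, the support size lies in $[d\pi/2,2d\pi]$ and $\theta$ belongs to the class.

Let $\varphi_x$ be the $\mathcal N(x,1/\kappa)$ density, so that $\int\varphi_x\varphi_{x'}/\varphi_0=e^{\kappa xx'}$. For large $n$, the $\chi^2$ divergence between the two laws of $w_j$ is at most
$$\frac{\pi^2}{1-\pi}\int\frac{(\varphi_{D+u}-\varphi_D)^2}{\varphi_0}=\frac{\pi^2}{1-\pi}\iint_{[D,D+u]^2}\kappa(1+\kappa xx')e^{\kappa xx'}\,dx\,dx'\le2\kappa\pi^2u^2e^{8\kappa D^2}.$$
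Multiplied by $d$, this is at most $2\kappa L^{-1/4}\to0$. So the total variation distance between the two laws of $y$ tends to zero.

On the other hand, the scalar $C_{\mathcal{BD}}$ is at least $d\pi/(2\kappa)$. Put $\varrho=\Phi((8\kappa)^{-1/2})>1/2$. By (1), the event $\{\hat\mu>D+u/2\}$ has probability at most $1-\varrho+o(1)$ under the first prior and at least $\varrho-o(1)$ under the second. This is a contradiction.

**Part (b).** Draw the $\theta_j$ independently and uniformly from $\{D,2D\}$. Then $\theta$ is in the class with probability tending to one. Even given $w$, the probability of guessing $\theta$ is at most $\Phi(\sqrt\kappa D/2)^d$. The partition determines $\theta$ up to exchanging the two values, so it is found with at most twice this probability. The bound tends to zero along any subsequence with $D^2<c_0\log d$.

**Part (c).** Put $u=c_1/D^2$ for a small absolute constant $c_1>0$. Let $J,J',H,H'$ be independent nonnegative integer variables whose probability generating functions are proportional, respectively, to
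$$1+(\tfrac12+u)x,\qquad1+\frac x2,\qquad1+\frac{ux}{1-x/2},\qquad1+\frac{2ux+u^2x^2}{1-x^2/4}.$$
The product of the first and third functions equals the product of the second and fourth. Hence $J+H$ and $J'+H'$ have the same law. Also, $\mathbb EH^2$ and $\mathbb EH'^2$ are at most $Cu$.

Using independent copies, define one model by
$$\theta_j=D(1+J_j+\mathbb EH),\qquad\epsilon_j=D(H_j-\mathbb EH),$$
and a second model by the same formulas with primes. For small $c_1$, both noise laws satisfy A.1. Since $\mathbb EJ$ and $\mathbb EJ'$ lie in $[1/3,1/2]$, both coefficient vectors are in the class with probability tending to one.

The observations $y=\theta+\epsilon$ have exactly the same law in the two models. Yet the corresponding group values differ by
$$D(\mathbb EH'-\mathbb EH)=D(\mathbb EJ-\mathbb EJ')\ge\frac{Du}{3}=\frac{c_1}{3D}.$$
The stated accuracy would estimate these values within $O_P(d^{-1/2})$ in both models. This is impossible because $D=o(\sqrt d)$. ∎
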